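# Sparsity Replaces the Condition Number in High Dimensional Federated Optimization with Unrestricted Local Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds $M$ clients need to minimize the average of their convex objectives on $\mathbb R^d$ when the target is $s$-sparse. Each client knows its own objective, may compute without limit, and broadcasts $\tilde O(d)$ bits per round. For $\ell_1$-smooth, strongly convex objectives with condition number $\kappa$, gradient tracking uses $\tilde O(s\kappa)$ rounds and standard acceleration uses $\tilde O(\sqrt{s\kappa})$. We show that $\tilde O(s)$ rounds suffice, with $\kappa$, $d$, $M$ and the accuracy entering only through logarithms.

If the objectives are merely convex and Lipschitz on an $\ell_1$ ball, then $\tilde O(M(s+M))$ rounds give a possibly dense point whose value is at most the best $s$-sparse value plus $\varepsilon$. The dependence on $1/\varepsilon$ is again polylogarithmic. Both algorithms take exponential local time.

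Conversely, every randomized protocol with $O(d\log d)$-bit messages needs $\Omega(s)$ rounds when $\kappa\ge s^2\log d$ and $d\ge(sM\log d)^{C\log s}$.

## 1 Introduction

In federated learning, clients keep their data and cooperate by exchanging messages. Communication is usually the scarce resource, and local computation is spent to save it. When the clients' objectives differ, the savings seem limited. Gradient tracking removes the drift caused by heterogeneity [12], but a broad class of methods still needs $\Omega(\sqrt\kappa)$ rounds, however much local work is done [1].

High dimensional problems have more structure, since the global solution often has only $s\ll d$ nonzero entries. Federated dual averaging is suited to this geometry [4, 25]. Liang, Peng and Zhang [15] combined it with gradient tracking and obtained $O(s\kappa\log d\log\frac1\varepsilon)$ rounds, even when every local minimizer is dense. They viewed the dependence on $\kappa$ as natural and the extra factor $s$ as needing explanation, and they asked for lower bounds specific to this setting. We take up the following question.

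***When local computation is free, which of the two factors, $s$ or $\kappa$, must be paid in communication?***

### 1.1 Contribution

For ill-conditioned problems in high dimension, the answer is $s$.

1. **Convex objectives.** For convex Lipschitz objectives, $\tilde O(M(s+M))$ rounds suffice to match the best $s$-sparse vector up to $\varepsilon$ (Theorem 4.1). The output may be dense, and this cannot be avoided in general.
2. **Strongly convex objectives.** If the average objective grows quadratically around a sparse point, then $\tilde O(s)$ expected rounds give an accurate $s$-sparse estimate (Theorem 6.2). The dependence on $M$ is polylogarithmic. This covers the function class of [15].
3. **A lower bound for all protocols.** For that class, and for $d$ at least quasi-polynomially large, every protocol with $\tilde O(d)$-bit messages needs $\Omega(\min\{s,(s\kappa/\log d)^{1/3}\})$ rounds (Theorem 7.1). No oracle or linear-span restriction is imposed.

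| Method | Condition | Rounds | Local time |
|---|---|---|---|
| DFedDA-GT [15] | convex, $\ell_1$-smooth | $\tilde O(LD^2/\varepsilon)$ | polynomial |
| Accelerated mirror descent [19] | convex, $\ell_1$-smooth | $\tilde O(\sqrt{LD^2/\varepsilon})$ | polynomial |
| **Theorem 4.1** | convex, Lipschitz | $\tilde O(M(s+M))$ | exponential |
| Multistep ReFedDA-GT [15] | strongly convex, $\ell_1$-smooth | $\tilde O(s\kappa)$ | polynomial |
| [19] with the restarts of [9] | strongly convex, $\ell_1$-smooth | $\tilde O(\sqrt{s\kappa})$ | polynomial |
| **Corollary 6.3** | strongly convex, $\ell_1$-smooth | $\tilde O(s)$ | exponential |
| **Theorem 7.1** | same, $\kappa\ge s^2\log d$, large $d$ | $\Omega(s)$ | arbitrary |

*Table 1. Rounds on a complete graph. Here $L$ is the smoothness constant and $D$ bounds the $\ell_1$ norm of the target.*

These results concern communication only. The methods of [15] run on stochastic gradients, whereas ours need full access to the local objectives, which may be empirical losses.

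## 2 Problem Formulation

Client $m\in[M]$ holds a function $f_m$, and $f=\frac1M\sum_m f_m$. We use the broadcast model of [1]: in each round, every client sends one message to all the others. Local computation is unrestricted and may be randomized. The parameters in the assumptions below are known to all clients.

**Notation.** Let $X=\{w\in\mathbb R^d:\|w\|_1\le D\}$. A vector is $s$-sparse if it has at most $s$ nonzero entries, where $1\le s\le d$. We write $t_+=\max\{t,0\}$, coordinatewise for vectors. The symbol $\tilde O$ hides polylogarithmic factors in all problem parameters.

### 2.1 Basic Assumptions

**Assumption 1 (Convexity).** Each $f_m$ is convex on $X$ and $G$-Lipschitz there in the $\ell_1$ norm.

**Assumption 2 (Growth with tolerance $\zeta$).** There is an $s$-sparse $w^*\in X$ with
$$f(w)\ge f(w^*)+\tfrac\mu2\|w-w^*\|_2^2-\zeta\qquad\text{for all }w\in X.$$

**Assumption 3 (The class of [15]).** Each $f_m$ is convex on $\mathbb R^d$, is $\mu$-strongly convex on $X$ in the $\ell_2$ norm, and satisfies $\|\nabla f_m(w)-\nabla f_m(w')\|_\infty\le L\|w-w'\|_1$. The function $f$ has an $s$-sparse global minimizer $w^*\in X$. We put $\kappa=L/\mu$.

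Nothing is assumed about similarity between clients.

### 2.2 Candidates and Affine Messages

In describing and analyzing the algorithms, we shift and rescale so that $D=G=1$ and $f_m(0)=0$. Then $|f_m|\le1$ on $X$. Fix $\eta\in(0,1]$ with $1/\eta$ an integer, and define
$$\Gamma=\eta\mathbb Z\cap[-1,1],\qquad U=\{w\in X\cap(\tfrac\eta s\mathbb Z)^d:\ w\text{ is }s\text{-sparse}\},$$
$$\mathcal A=\{w\mapsto b+\langle c,w\rangle:\ c\in\Gamma^d,\ b\in\eta\mathbb Z\cap[-6,6]\}.$$
There are $|U|\le(3d^2/\eta)^s$ candidates. Rounding an $s$-sparse $w\in X$ toward zero gives $w^\circ\in U$ with $\|w-w^\circ\|_1\le\eta$. A member of $\mathcal A$ takes $O(d\log\frac2\eta)$ bits to send.

**Lemma 2.1 (Splitting).** Let $g_1,\dots,g_M$ be convex and 1-Lipschitz in $\ell_1$ on $X$, with $|g_m|\le3$. Let $\lambda$ be affine with $\lambda\le\frac1M\sum_m g_m$ on $X$. Then there are $\ell_m\in\mathcal A$ such that, on $X$,
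$$\ell_m\le g_m\quad\text{for all }m,\qquad \tfrac1M\textstyle\sum_m\ell_m\ge\lambda-3\eta.$$

The slopes of the $\ell_m$ play the role of ideal gradient trackers. Our algorithms never compute them and use only their existence.

## 3 Algorithm

The first algorithm keeps public weights on sparse candidates. Clients broadcast affine functions that discredit many candidates at once. When no client can do so, the clients' remaining information determines a good point.

### 3.1 Testing a Level

Let $\bar f_m(w)$ be $f_m(w)$ rounded up to $\Gamma$. For a level $v\in\Gamma$ and for $\ell\in\mathcal A$, put
$$\Omega_v=\Big\{(w,t)\in U\times\Gamma^M:\ \tfrac1M\textstyle\sum_m t_m\le v\Big\},\qquad C_m(\ell)=\{(w,t)\in\Omega_v:\ t_m<\ell(w)\}.$$
A pair $(w,t)$ guesses a sparse point together with its local losses.

Given weights on $\Omega_v$, call $\ell$ *heavy for $m$* if $C_m(\ell)$ carries at least a $1/M$ fraction of the total weight. A distribution on such functions is *safe for $m$* if
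$$\mathbb P_\ell\big(\ell(w)>\bar f_m(w)\big)\le\frac1{4M}\qquad\text{for every }w\in U.$$

### 3.2 Recovering a Point

**Lemma 3.1.** If client $m$ has no safe distribution, then it has a nonempty *witness set* $P_m\subseteq U$ of size at most $\lceil4M\ln|\mathcal A|\rceil$. This means that every $\ell$ heavy for $m$ satisfies $\ell(w)>\bar f_m(w)$ at some $w\in P_m$.

A witness set defines the function
$$g_m(x)=\min_{\pi}\big\{\mathbb E_\pi\bar f_m(w)+\|x-\mathbb E_\pi w\|_1\big\},\tag{1}$$
where $\pi$ ranges over distributions on $P_m$.

Put $I=\lceil\log_2(3/\eta)\rceil+1$ and $J=\lceil4M\ln(I|U||\Gamma|^M/\delta)\rceil$.

> **Algorithm 1: Federated Candidate Reweighting**
>
> **Test$(v)$.** Give weight 1 to every element of $\Omega_v$. Repeat the following $J$ times.
> 1. Each client with a safe distribution broadcasts one sample from it.
> 2. If nobody broadcasts, each client stores a witness set, and the test *accepts* and stops.
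> 3. Otherwise, take the first broadcasting client $m$ and its sample $\ell$. Halve the weights on $C_m(\ell)$.
>
> After $J$ updates the test *rejects*.
>
> **Main procedure.**
> 1. Run Test$(1)$. If it rejects, return $0$.
> 2. Treat the level $-1-\eta$ as rejected. Bisect to find an accepted level $v$ such that $v-\eta$ is rejected.
> 3. Each client broadcasts its witness set for $v$, with the values of $\bar f_m$ on it.
> 4. Return a minimizer $\hat w$ of $\frac1M\sum_m g_m$ on $X$.

## 4 Rate of Convergence under Convexity

### 4.1 Convergence Result

**Theorem 4.1.** Suppose Assumption 1 holds. Let $0<\varepsilon\le GD$, $0<\delta<1$ and $\eta=1/\lceil6GD/\varepsilon\rceil$. With probability at least $1-\delta$, Algorithm 1 returns $\hat w\in X$ with
$$f(\hat w)\le\min\{f(w):\ w\in X\text{ is }s\text{-sparse}\}+\varepsilon.$$
Its messages have $O(d\log\frac{2GD}\varepsilon)$ bits, and the number of rounds is
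$$O\Big(M(s+M)\log^2\frac{2dGD}{\varepsilon\delta}\Big).$$

**Remark 1 (Sparse output is expensive).** Liang, Peng and Zhang ask whether the estimate can be made sparse under convexity alone. For $s$-sparse output at accuracy below $1/(4d)$, this costs $\Omega(\binom ds)$ bits, even for two clients with smooth objectives.

To see this, give the clients nonempty families $\mathcal S_1,\mathcal S_2$ of $s$-subsets of $[d]$. Let $f_m$ be half the squared Euclidean distance to $\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S_m\}$. If the families intersect, then $f$ has an $s$-sparse minimizer of value $0$.

Suppose $\hat w$ is $s$-sparse and $f(\hat w)<1/(4d)$. Each hull then contains a point with $\ell_1$ mass less than 1 outside $\operatorname{supp}\hat w$. This forces $\operatorname{supp}\hat w\in\mathcal S_1\cap\mathcal S_2$. The protocol therefore solves set disjointness on $\binom ds$ elements, which needs linearly many bits [10].

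### 4.2 Comparison with Related Convergence Results

The earlier convex bounds in Table 1 are nearly dimension-free but polynomial in $1/\varepsilon$. Cutting-plane protocols are logarithmic in $1/\varepsilon$ but take $\tilde O(d)$ rounds [23]. For a fixed number of clients, Theorem 4.1 gives the cutting-plane behavior with $s$ in place of $d$, although the support is unknown.

## 5 An Overview of the Proof Procedure

The proof treats the two outcomes of a test separately. Details are in Appendix B.

**Lemma 5.1.** If Test$(v)$ accepts, then its witness sets satisfy $f_m\le g_m$ on $X$ and $\min_X\frac1M\sum_m g_m\le v+3\eta$.

If the minimum were larger, Lemma 2.1 would give $M$ affine functions that together discredit every guess. One of them would be heavy, and a witness set would refute it.

**Lemma 5.2.** Fix $w^\circ\in U$. If $v\ge\frac1M\sum_m\bar f_m(w^\circ)$, then Test$(v)$ rejects with probability at most $\delta/I$.

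The reason is that the total weight falls faster than the weight of the truthful guess. The time this takes is governed by $\ln|\Omega_v|=\tilde O(s+M)$, which is where sparsity enters.

## 6 Many Clients under Local Strong Convexity

Algorithm 1 uses only one client's message in each round. Under Assumption 2, all clients can contribute at once, and witness sets are no longer needed.

### 6.1 Covering in Parallel

Let $\nu$ be a public probability measure, and let client $m$ have a finite nonempty family $\mathcal F_m$ of events. The clients want to cover much of $\nu$ while each names one event per round. If every client names its largest event, these events may all coincide. The following procedure avoids this by randomizing.

Put $\gamma=1/(128M)$, and let $r$ be the least positive integer with $2^{r-1}\ge2r/\gamma$. Then $2\le r=O(\log 2M)$. Let $\mathcal E$ be the complement of the union of the events broadcast so far, and let $\gamma_m=\max_{S\in\mathcal F_m}\nu(S\cap\mathcal E)$.

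> **Algorithm 2: Cover**
>
> Run $r$ epochs of $r$ rounds each. A client with $\gamma_m<\gamma$ at the start of an epoch is silent throughout it. Every other client sets $\delta_m=\gamma_m/(2r)$ and $\mathcal T_m=\mathcal E$, and then does the following in each round.
> 1. Replace $\mathcal T_m$ by $\mathcal T_m\cap\mathcal E$.
> 2. Build a list greedily. While some $S\in\mathcal F_m$ covers measure at least $\delta_m$ of the part of $\mathcal T_m$ missed by the list, append $S$.
> 3. Replace $\mathcal T_m$ by its intersection with the union of the list.
> 4. If the list is nonempty, broadcast a uniformly random member, independently of the other clients.
>
> At the end, each client announces $\gamma_m$, rounded up to a multiple of $\gamma$. Report *saturated* if these numbers sum to at most $\nu(\mathcal E)/8$.

**Lemma 6.1.** Cover takes $O(\log^2 2M)$ rounds. Let $\xi=1-\nu(\mathcal E)$ at the end.

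1. If Cover reports saturated, then $\nu(\mathcal E\cap\bigcup_m S_m)\le\nu(\mathcal E)/8$ for every choice of $S_m\in\mathcal F_m$.
2. $\mathbb P(\text{saturated})+65\,\mathbb E\xi\ge3/4$.

### 6.2 Annealing

Client $m$ now broadcasts only members of $\mathcal A_m=\{\ell\in\mathcal A:\ell\le f_m\text{ on }U\}$. Let $H_m$ be the maximum of $-1$ and the functions it has broadcast, and let $H=\frac1M\sum_m H_m$. Then $H\le f$ on $U$. For $\beta>0$, put
$$\Phi_\beta=\sum_{w\in U}e^{-\beta H(w)},\qquad\pi_\beta(w)=e^{-\beta H(w)}/\Phi_\beta.$$
Let $\nu_\beta$ be the probability measure on $U\times\mathbb R^M$ with density proportional to
$$\exp\Big(-\tfrac\beta M\textstyle\sum_m t_m\Big)\,\mathbf 1\{t_m\ge H_m(w)\text{ for all }m\}.\tag{2}$$
Its $w$-marginal is $\pi_\beta$. We identify $\ell\in\mathcal A_m$ with the event $\{t_m<\ell(w)\}$.

> **Algorithm 3: Annealed Covering**
>
> Put $\Lambda=\ln(5|U|)$ and $\rho=\sqrt{14\eta/\mu}$.
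> 1. Take $\beta=1,2,4,\dots$, ending with the first value that is at least $\Lambda/\eta$. For each $\beta$, call Cover on the current $\nu_\beta$ and update $H$, until a call reports saturated.
> 2. For the last $\beta$, return an $s$-sparse $\hat w$ such that $\pi_\beta\{w:\langle a,w-\hat w\rangle>\rho\}\le2/5$ for every Euclidean unit vector $a$.

### 6.3 Convergence Rate

**Theorem 6.2.** Suppose Assumptions 1 and 2 hold with $0<\zeta\le GD$, and let $\eta=1/\lfloor GD/\zeta\rfloor$. Almost surely, Algorithm 3 returns an $s$-sparse $\hat w$ with
$$\|\hat w-w^*\|_2^2\le112\,\zeta/\mu.$$
Its messages have $O(d\log\frac{2GD}\zeta)$ bits, and the expected number of rounds is
$$O\Big(s\log^2\frac{2dGD}\zeta\,\log^2 2M\Big).$$

**Corollary 6.3.** Suppose Assumption 3 holds and $0<\varepsilon\le D^2$. An $s$-sparse $\hat w$ with $\|\hat w-w^*\|_1^2\le\varepsilon$ can be found in
$$O\Big(s\log^2\frac{2d\kappa D^2}\varepsilon\,\log^2 2M\Big)$$
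expected rounds. The first message of client $m$ has $O(d\log(2+\frac{\|\nabla f_m(0)\|_\infty}{LD}))$ bits. All later messages have $O(d\log\frac{2s\kappa D^2}\varepsilon)$ bits.

The tolerance $\zeta$ also allows finite samples. The next statement includes logistic regression with bounded features.

**Corollary 6.4.** Let $f_m(w)=\mathbb E_{(x,y)\sim\mathcal D_m}\varphi(\langle x,w\rangle,y)$, where $\|x\|_\infty\le\sigma$ and $\varphi$ is convex and 1-Lipschitz in its first argument. Suppose an $s$-sparse $w^*\in X$ satisfies $f(w)\ge f(w^*)+\frac\mu2\|w-w^*\|_2^2$ whenever $\|w-w^*\|_1\le2D$. Let $0<\varepsilon<D^2$ and $K=\lceil\log_2(D^2/\varepsilon)\rceil$. With probability at least $1-\delta$, the error $\|\hat w-w^*\|_1^2\le\varepsilon$ is reached in $\tilde O(s)$ rounds, using
$$O\Big(K+\frac{s^2\sigma^2\log(2dK/\delta)}{M\mu^2\varepsilon}\Big)$$
samples per client.

### 6.4 Proof Sketch

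Covering a fraction $\xi$ of $\nu_\beta$ multiplies $\Phi_\beta$ by $1-\xi$. For each $\beta$, the quantity $\ln\Phi_\beta$ can fall by only $O(\Lambda)$, so saturation comes after $O(\Lambda)$ calls on average.

At saturation, no affine minorant of $f$ lies well above $H$ on much of $\pi_\beta$. Quadratic growth supplies a minorant that rises in any chosen direction away from $w^*$. Hence $w^*$ is an approximate median of $\pi_\beta$ in every direction, and this locates it. Appendix C gives the details.

## 7 A Lower Bound for All Protocols

**Theorem 7.1.** There are absolute constants $c,C>0$ with the following property. Let $s,M\ge2$ and $b,h\ge1$ be integers, let $\kappa\ge2$, and let $d\ge(sMb)^{Ch}$. Consider a randomized $R$-round protocol with messages of at most $bd$ bits. Suppose that on every instance satisfying Assumption 3 it achieves $\|\hat w-w^*\|_1\le D/12$ with probability at least $2/3$. Then
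$$R+4\ \ge\ c\min\Big\{s^{h/(h+1)},\ \Big(\frac{s\kappa}{\log d}\Big)^{1/3}\Big\}.$$
The hard instances are strongly convex on all of $\mathbb R^d$ and have $\|\nabla f_m(0)\|_\infty\le4LD$.

**Remark 2 (Where the bounds meet).** Taking $h=\lceil\log_2s\rceil$ makes the first term at least $s/2$. Consider the regime
$$s^2\log d\le\kappa\le d^{O(1)},\qquad d\ge(sM\log d)^{C'\log s},\qquad\|\nabla f_m(0)\|_\infty\le d^{O(1)}LD,$$
with $C'$ a large constant, constant relative accuracy, and $\Theta(d\log d)$-bit messages. Theorem 7.1 and Corollary 6.3 show that the round complexity there is $s$, up to a factor $O(\log^2d\log^2M)$.

**Remark 3 (Decentralized networks).** On a connected graph, pipelining along a spanning tree simulates one broadcast round in $O(M)$ steps, with one message per edge and direction in each step. Corollary 6.3 therefore gives $\tilde O(Ms)$ steps. On the chain graph used in the experiments of [15], this is tight up to logarithms in the regime of Remark 2 (Appendix D).

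The proof embeds pointer chasing, with one pointer stored in each block of $w^*$. Storing a pointer as a coordinate vector fails, because a client could then send its whole table in one message. We need many more pointer values than coordinates.

We therefore store pointers as overlapping sparse codewords. Overlaps threaten to amplify errors from block to block, which would make $\kappa$ exponentially large. Taking the codewords to be the edges of a hypergraph of high girth prevents this.

## 8 Related Work

The setting and the motivating question come from [15]. Decentralized sparse regression with gradient tracking is studied in [17], also with polynomial dependence on a condition number. Recent first-order methods improve on Nesterov's rate over the $\ell_1$ ball under Euclidean smoothness [18, 21], but their complexity remains polynomial in $1/\varepsilon$. Our bounds are consistent with the lower bound of [1], whose hard minimizer has about $\sqrt\kappa$ significant coordinates.

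The closest earlier work in technique concerns distributed learning of halfspaces. It uses reweighting in the style of Clarkson [6] and of boosting [3, 11]. Braverman, Kol, Moran and Saxena [5] consider two subsets of an $n$-point domain in $\mathbb R^d$. With $\tilde O(d\log n)$ bits they distinguish a common point from disjoint convex hulls. Applied to epigraphs over $U$, their result essentially gives the two-client decision version of Theorem 4.1.

We add the recovery of a near-optimal point within the same budget, the polylogarithmic dependence on $M$ under quadratic growth, and the lower bound.

Several other ideas are borrowed. The random proposals in Cover are inspired by the matching protocol of [7], and the output rule of Algorithm 3 is a directional median as in [16]. Alternating the links of a chain between two clients follows [1]. The certificates in Lemma A.3 resemble those of linear programming decoding [13]. Round lower bounds for low dimensional linear programs appear in [2].

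## 9 Conclusion and Future Work

With unrestricted local computation and broadcast messages, strongly convex federated problems with an $s$-sparse minimizer can be solved in $\tilde O(s)$ rounds. For ill-conditioned problems in sufficiently high dimension, no protocol with nearly linear messages does substantially better.

Three matters are not settled here.

- Our algorithms search over $U$ and $\mathcal A$, and we give no polynomial-time version.
- Our upper and lower bounds do not meet when $\kappa\ll s^2$.
- Under convexity alone, our bound is polynomial in $M$.

## Appendix A Auxiliary Lemmas

**Proof of Lemma 2.1.** Extend $g_m$ to $\mathbb R^d$ by $x\mapsto\min_{y\in X}\{g_m(y)+\|x-y\|_1\}$. This function is convex and 1-Lipschitz, and it agrees with $g_m$ on $X$.

Let $z$ minimize $\frac1M\sum_m g_m-\lambda$ on $X$. By the subdifferential sum rule, there are $c_m\in\partial g_m(z)$ with
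$$\Big\langle\tfrac1M\textstyle\sum_m c_m-\nabla\lambda,\ x-z\Big\rangle\ge0\qquad\text{for all }x\in X.$$
The tangents $\tau_m(x)=g_m(z)+\langle c_m,x-z\rangle$ therefore satisfy $\tau_m\le g_m$ and $\frac1M\sum_m\tau_m\ge\lambda$ on $X$. Also $\|c_m\|_\infty\le1$ and $|\tau_m(0)|\le4$.

Round $c_m$ toward zero to $\Gamma^d$, and round $\tau_m(0)-\eta$ down to $\eta\mathbb Z$. The resulting $\ell_m\in\mathcal A$ satisfies $\tau_m-3\eta\le\ell_m\le\tau_m$ on $X$. ∎

**Lemma A.1.** Let $N\ge3$, $p=2\ln N$ and $\Psi(t)=\frac12\|t_+\|_p^2$ on $\mathbb R^N$. Then $\Psi$ is convex, and
$$\|\nabla\Psi(t)-\nabla\Psi(t')\|_1\le2e\ln N\,\|t-t'\|_\infty.$$
If $t_+$ is a coordinate vector $e_z$, then $\nabla\Psi(t)=e_z$.

*Proof.* The function $\frac12\|\cdot\|_p^2$ is convex and nondecreasing on the nonnegative orthant, so $\Psi$ is convex. Its gradient is $\|t_+\|_p^{2-p}t_+^{p-1}$, interpreted as zero when $t_+=0$. This is the gradient of $\frac12\|\cdot\|_p^2$ evaluated at $t_+$.

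The latter gradient is $(p-1)$-Lipschitz from $\ell_p$ to its dual norm [22]. The map $t\mapsto t_+$ is 1-Lipschitz. Passing to $\ell_\infty$ and $\ell_1$ costs a factor $N^{2/p}=e$. ∎

**Lemma A.2 (Pointer chasing [20, 24]).** Let $N$ be even. Alice holds $A:[N]\to[N]$ and Bob holds $B:[N]\to[N]$. Put $z_1=A(1)$, $z_2=B(z_1)$, $z_3=A(z_2)$, and so on. Suppose a public-coin protocol uses at most $k-2$ alternating messages and computes the parity of $z_k$ with probability at least $2/3$ on every input. Then it communicates at least $c_0N/k^2-k\log_2N$ bits in the worst case, where $c_0>0$ is absolute.

**Lemma A.3 (Sparse codewords).** Let $j\ge3$, $h\ge1$, $\Delta\ge1$ and $n\ge2(2\Delta j^2)^{2h}$ be integers, and put $N=\Delta n$. There are vectors $u_1,\dots,u_N\in\{0,1\}^n$ with $j$ ones each, any two sharing at most one. There are also $\phi_1,\dots,\phi_N\in\mathbb R^n$ with
$$\|\phi_v\|_\infty\le1/j,\qquad\langle\phi_v,u_v\rangle=1,\qquad|\langle\phi_v,u_{v'}\rangle|\le(j-1)^{-h}\quad(v'\ne v).$$

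*Proof.* Choose $2\Delta n$ independent uniform $j$-subsets of $[n]$, and form the bipartite incidence graph between sets and points. The expected number of cycles of length $2i$ is at most
$$(2\Delta n)^i\,n^i\,(j/n)^{2i}=(2\Delta j^2)^i.$$
The sum over $2\le i\le2h$ is at most $n$. Fix an outcome with at most $n$ such cycles, delete one set from each, and keep $N$ of the remaining sets. The incidence graph now has no cycle of length at most $4h$. Let the $u_v$ be the indicators of these sets.

Fix $v$. Say that a point has level $i$ if its distance from $v$ in the incidence graph is $2i-1$. Define $\phi_v$ to equal
$$\frac{(-1)^{i-1}}{j(j-1)^{i-1}}$$
on points of level $i\le h$, and zero elsewhere. The first two properties are immediate.

Let $v'\ne v$. If $v'$ contains no point of level at most $h$, the inner product is zero. Otherwise let $i\le h$ be its lowest level. Two points of level $i$ in $v'$ would create a cycle of length at most $4i$. So $v'$ has one point of level $i$ and $j-1$ points of level $i+1$. Their contributions cancel if $i<h$, and they total $\pm1/(j(j-1)^{h-1})$ if $i=h$. ∎

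## Appendix B Proofs under Convexity

**Proof of Lemma 3.1.** The constant function $6$ is heavy, so heavy functions exist. Consider the finite zero-sum game with payoff $\mathbf 1\{\ell(w)>\bar f_m(w)\}$, where $\ell$ is heavy and $w\in U$.

If there is no safe distribution, the minimax theorem gives a distribution on $U$ under which every heavy $\ell$ has expected payoff above $1/(4M)$. Draw $\lceil4M\ln|\mathcal A|\rceil$ independent points from it. A given heavy $\ell$ has payoff zero at all of them with probability less than $1/|\mathcal A|$. By a union bound, some outcome is a witness set. ∎

**Proof of Lemma 5.1.** The function $g_m$ in (1) is convex and 1-Lipschitz. It satisfies $g_m\le\bar f_m$ on $P_m$ and $g_m\le3$ on $X$. Jensen's inequality and the Lipschitz property of $f_m$ give $g_m\ge f_m\ge-1$ on $X$.

Suppose $\lambda=\min_X\frac1M\sum_m g_m$ exceeds $v+3\eta$. Lemma 2.1 gives $\ell_m\in\mathcal A$ with $\ell_m\le g_m$ and $\frac1M\sum_m\ell_m>v$ on $X$. Every $(w,t)\in\Omega_v$ then has $t_m<\ell_m(w)$ for some $m$. So the sets $C_m(\ell_m)$ cover $\Omega_v$, and some $\ell_m$ is heavy for its client. But $\ell_m\le\bar f_m$ on $P_m$, which contradicts the definition of a witness set. ∎

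**Proof of Lemma 5.2.** The pair $(w^\circ,(\bar f_m(w^\circ))_m)$ lies in $\Omega_v$. Let $Z$ count the times its weight is halved. The client used in an update is determined by the current weights. By safety, each update halves this weight with conditional probability at most $1/(4M)$. Hence $\mathbb E2^Z\le e^{J/(4M)}$.

Each update multiplies the total weight by at most $1-1/(2M)$. Rejection therefore implies $2^{-Z}\le|\Omega_v|e^{-J/(2M)}$. By Markov's inequality, this has probability at most $|\Omega_v|e^{-J/(4M)}\le\delta/I$. ∎

**Proof of Theorem 4.1.** Let $w$ be a best $s$-sparse point of $X$. Put $v^\circ=\frac1M\sum_m\bar f_m(w^\circ)$, so that $-1\le v^\circ\le f(w)+2\eta$.

At most $I$ tests are run. By Lemma 5.2, with probability at least $1-\delta$ no level at or above $v^\circ$ is rejected. The final level then satisfies $v-\eta<v^\circ$, and Lemma 5.1 gives
$$f(\hat w)\le v+3\eta\le f(w)+6\eta.$$

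The tests take at most $IJ$ rounds. A witness set has $O(Md\log\frac2\eta)$ points, and each point with its value takes $O(s\log\frac{2d}\eta)$ bits. Sending these sets takes $O(Ms\log\frac{2d}\eta)$ further rounds. Undoing the normalization gives the stated bounds. ∎

## Appendix C Proofs under Strong Convexity

**Proof of Lemma 6.1.** The epochs take $r^2$ rounds. The final announcements take $O(\log2M)$ rounds, even at one bit per round. Part 1 is a union bound.

For part 2, fix an epoch. Let $\mathcal E_i$ be the uncovered event after its round $i$. Let $\mathcal T_{m,i}$ be the set $\mathcal T_m$ after step 3 of that round. Put
$$\varrho_{m,i}=\frac{\nu(\mathcal T_{m,i}\cap\mathcal E_i)}{\nu(\mathcal T_{m,i})}$$
if client $m$ broadcasts in round $i$, and $\varrho_{m,i}=0$ otherwise.

*Step 1: the ratios are bounded by the measure covered.* Condition on the history before round $i$. The list of client $m$ has at most $\nu(\mathcal T_{m,i})/\delta_m$ members. So the client covers each point of $\mathcal T_{m,i}$ with probability at least $\delta_m/\nu(\mathcal T_{m,i})$. Summing over broadcasting clients, put
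$$\chi=\sum_m\frac{\delta_m}{\nu(\mathcal T_{m,i})}\mathbf 1_{\mathcal T_{m,i}}.$$
By independence, a point of $\mathcal E_{i-1}$ stays uncovered with probability $q\le e^{-\chi}$. Hence $\chi q\le(e^\chi-1)q\le1-q$. Integrating over $\mathcal E_{i-1}$ gives
$$\mathbb E\sum_m\delta_m\varrho_{m,i}\le\mathbb E\,\nu(\mathcal E_{i-1}\setminus\mathcal E_i).\tag{3}$$

*Step 2: one epoch.* Let $\gamma_m$ and $\gamma_m'$ be the values at the start and end of the epoch. We claim that
$$\gamma_m'\le\frac{\gamma_m}2+\frac\gamma2+8\sum_{i=1}^r\delta_m\varrho_{m,i}.\tag{4}$$
For a silent client this follows from $\gamma_m'\le\gamma_m<\gamma$.

Suppose the client's last list is empty, and fix $S\in\mathcal F_m$. Each point of $S\cap\mathcal E_r$ was removed from $\mathcal T_m$ in step 3 of some round. Because each list is maximal, such a step removes less than $\delta_m$ of the measure of $S$. Hence $\gamma_m'\le r\delta_m=\gamma_m/2$.

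Suppose instead that the last list is nonempty. Then all the lists were nonempty, and $\nu(\mathcal T_{m,r})\ge\delta_m\ge2^{-(r-1)}$. Since $\mathcal T_{m,i+1}\subseteq\mathcal T_{m,i}\cap\mathcal E_i$, we have
$$\prod_{i=1}^{r-1}\varrho_{m,i}\ge\frac{\nu(\mathcal T_{m,r})}{\nu(\mathcal T_{m,1})}\ge2^{-(r-1)}.$$
The AM–GM inequality gives $\sum_i\varrho_{m,i}\ge(r-1)/2\ge r/4$. Thus $\gamma_m'\le\gamma_m=2r\delta_m\le8\sum_i\delta_m\varrho_{m,i}$, which proves (4).

*Step 3: all epochs.* Sum (4) over $m$, apply (3), and iterate over the $r$ epochs, starting from $\sum_m\gamma_m\le M$. The final rounding adds at most $M\gamma$. So the announced sum $\Sigma$ satisfies
$$\mathbb E\Sigma\le2^{-r}M+2M\gamma+8\,\mathbb E\xi\le\tfrac1{32}+8\,\mathbb E\xi.$$
If Cover does not report saturated, then $8\Sigma+\xi>1$. By Markov's inequality, this has probability at most $\frac14+65\,\mathbb E\xi$. ∎

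**Proof of Theorem 6.2.** In normalized units, $\zeta\le\eta\le2\zeta$. Let $w^\circ\in U$ be the rounding of $w^*$. Since $H\le f$ on $U$, at all times
$$\Phi_\beta\ge e^{-\beta H(w^\circ)}\ge e^{-\beta(f(w^*)+\eta)}.\tag{5}$$

*Step 1: what saturation implies.* The total mass of the density (2) is $(M/\beta)^M\Phi_\beta$. So a call to Cover multiplies $\Phi_\beta$ by $1-\xi$, and conditioning $\nu_\beta$ on $\mathcal E$ gives the updated $\nu_\beta$. Given $w$, the excesses $t_m-H_m(w)$ are independent exponential variables of rate $\beta/M$.

After a saturated call, Lemma 6.1(1) therefore gives, for all $\ell_m\in\mathcal A_m$,
$$\mathbb E_{w\sim\pi_\beta}\Big[1-\exp\Big(-\tfrac\beta M\textstyle\sum_m(\ell_m(w)-H_m(w))_+\Big)\Big]\le\tfrac18.$$
Combine this with Lemma 2.1 and the inequality $\frac18/(1-e^{-1})<\frac15$. For every affine $\lambda\le f$ on $X$, we obtain
$$\pi_\beta\{\lambda-H\ge3\eta+1/\beta\}\le\tfrac15.\tag{6}$$

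*Step 2: the number of calls.* By Assumption 2, the constant $\lambda=f(w^*)-\eta$ is a minorant of $f$. At saturation, (6) gives
$$\Phi_\beta\le\tfrac54|U|\,e^{1-\beta(f(w^*)-4\eta)},\qquad\text{and so}\qquad\min_UH\ge f(w^*)-4\eta-\Lambda/\beta.$$
Apply this bound at $\beta/2$ and compare with (5). During the phase with parameter $\beta\ge2$, the quantity $\ln\Phi_\beta$ can fall by at most
$$\ln|U|+5\eta\beta+2\Lambda\le13\Lambda,$$
because $\beta\le2\Lambda/\eta$. In the first phase it can fall by at most $\ln|U|+2\le13\Lambda$.

Since $\xi\le-\ln(1-\xi)$, the values of $\xi$ in a phase sum to at most $13\Lambda$. At most one call in a phase is saturated. Summing Lemma 6.1(2) over the calls, each conditioned on its past, bounds their expected number by $\frac43(1+845\Lambda)$. There are $O(\log(\Lambda/\eta))$ phases, and $\Lambda=O(s\log\frac{2d}\eta)$. This gives the round bound.

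*Step 3: the output.* For the last $\beta$ we have $\beta\eta\ge\Lambda\ge1$. By (5),
$$\pi_\beta\{H>f(w^*)+2\eta\}\le|U|e^{-\beta\eta}\le\tfrac15.\tag{7}$$
For a unit vector $a$, Assumption 2 shows that
$$\lambda_a(w)=f(w^*)-\eta+\mu\rho\langle a,w-w^*\rangle-\mu\rho^2/2$$
is a minorant of $f$ on $X$. If $\langle a,w-w^*\rangle>\rho$, then $\lambda_a(w)>f(w^*)+6\eta$, because $\mu\rho^2/2=7\eta$. Such a candidate lies in the event of (6) or in the event of (7). Hence $w^*$ satisfies the output condition, and an output exists.

Suppose $\|\hat w-w^*\|_2>2\rho$, and let $a$ be the unit vector from $w^*$ toward $\hat w$. Every $w$ then satisfies $\langle a,w-w^*\rangle>\rho$ or $\langle-a,w-\hat w\rangle>\rho$. These two events have total mass at most $4/5$, a contradiction. So $\|\hat w-w^*\|_2^2\le56\eta/\mu\le112\zeta/\mu$, and this bound is unchanged by rescaling. ∎

**Proof of Corollary 6.3.** Begin with one gradient tracking step. Client $m$ broadcasts $y_m$, the nearest point of $(LD\,\mathbb Z)^d$ to $\nabla f_m(0)$. It then replaces $f_m$ by $f_m+\langle\bar y-y_m,\cdot\rangle$, where $\bar y$ is the average of the $y_m$.

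This leaves $f$ unchanged. Since $\|\nabla f(0)\|_\infty\le LD$, the new functions satisfy Assumption 1 with $G=3LD$. Apply Theorem 6.2 with $\zeta=\mu\varepsilon/(224s)$, and use $\|\hat w-w^*\|_1^2\le2s\|\hat w-w^*\|_2^2$. ∎

**Proof of Corollary 6.4.** We use the restarts of [9, 15]. Put $w_0=0$ and $D_k^2=2^{-k}D^2$. Suppose $w_k$ is $s$-sparse and $\|w_k-w^*\|_1\le D_k$. Each client draws $n_k$ fresh samples, and we let $\hat f$ be the average empirical loss.

Symmetrization, the contraction principle [14] and the bounded differences inequality give, with probability at least $1-\delta/(2K)$,
$$\sup_{\|u\|_1\le D_k}\big|(\hat f-f)(w_k+u)-(\hat f-f)(w_k)\big|=O\Big(\sigma D_k\sqrt{\tfrac{\log(2dK/\delta)}{Mn_k}}\Big).$$
Choose $n_k$ so that this is at most $\zeta_k/2$, where $\zeta_k=\mu D_k^2/(1792s)$. Then $u\mapsto\hat f(w_k+u)$ satisfies Assumption 2 with radius $D_k$, sparsity $\min\{2s,d\}$ and tolerance $\zeta_k$. Assumption 1 holds with $G=\sigma$. The growth and Lipschitz bounds together imply $\zeta_k\le\sigma D_k$.

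Theorem 6.2 yields a point at squared Euclidean distance at most $D_k^2/(16s)$ from $w^*$. Keep its $s$ entries of largest magnitude to obtain $w_{k+1}$. This at most doubles the distance, so
$$\|w_{k+1}-w^*\|_1^2\le8s\cdot\frac{D_k^2}{16s}=D_{k+1}^2.$$
Stop each run at twice the bound on its expected length, and retry up to $\lceil\log_2(2K/\delta)\rceil$ times. A union bound over the stages and the sum of the $n_k$ finish the proof. ∎

## Appendix D Proof of the Lower Bound

**Proof of Theorem 7.1.**

*Parameters.* Put
$$k=\Big\lfloor\tfrac13\min\Big\{\tfrac16s^{h/(h+1)},\ \Big(\frac{s\kappa}{2800\ln d}\Big)^{1/3}\Big\}\Big\rfloor.$$
It suffices to prove $R\ge k-3$. Suppose instead that $R\le k-4$, so in particular $k\ge4$.

Let $T=3k$, $j=\lfloor s/T\rfloor$ and $n=\lfloor d/T\rfloor$. Then $j\ge6$ and $j-1\ge s/(2T)$, which gives
$$\theta:=(j-1)^{-h}\le(2T/s)^h\le\frac1{6T}.$$
Let $\Delta=C_1s^4Mb$, where $C_1$ is a large even constant. If $C$ is large enough, Lemma A.3 applies. It gives $N=\Delta n\le d^2$ pairs $(u_v,\phi_v)$.

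*The instance.* Take pointer chasing inputs $A,B$ on $[N]$. For $i<k$, let $\sigma_i=B$ if $i$ is odd and $\sigma_i=A$ if $i$ is even. For $k\le i\le T$, let $\sigma_i$ be the identity. Put $z_1=A(1)$ and $z_{i+1}=\sigma_i(z_i)$, so that $z_i=z_k$ for $i\ge k$.

Split the first $Tn$ coordinates of $w$ into blocks $w_1,\dots,w_T\in\mathbb R^n$. With $a_i=3(T+1-i)$, define
$$p_{i,v}=(u_v,\ u_{\sigma_i(v)}),\qquad q_{i,v}=\big(a_i\phi_v-u_v/j,\ -a_{i+1}\phi_{\sigma_i(v)}\big),$$
$$\psi_i(w)=\Psi\Big(\big(1+\langle q_{i,v},\,(w_i,w_{i+1})-p_{i,v}\rangle\big)_{v\in[N]}\Big).$$
For $i=T$ the second block is omitted; note that $a_{T+1}=0$. Set
$$F_A(w)=-a_1\langle\phi_{z_1},w_1\rangle+\sum_{i\text{ even}}\psi_i(w),\qquad F_B(w)=\sum_{i\text{ odd}}\psi_i(w).$$
Alice knows $F_A$ and Bob knows $F_B$.

Every client receives $\frac1{2j}\|w\|_2^2$. With $M'=\lceil M/4\rceil$, the first $M'$ clients add $\frac M{M'}F_A$ and the last $M'$ add $\frac M{M'}F_B$. Thus
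$$f=\tfrac1{2j}\|\cdot\|_2^2+F_A+F_B.$$

*Conditioning.* Each $f_m$ is strongly convex with $\mu=1/j$. We have $\|q_{i,v}\|_\infty\le4T/j$. By Lemma A.1, each $\psi_i$ is $\ell_1$-smooth with constant $32eT^2\ln N/j^2$.

The links held by one client act on disjoint blocks, so their sum has the same constant. Since $M/M'\le4$, the condition number is at most
$$1+\frac{128eT^2\ln N}j\le1+\frac{1400T^3\ln d}s\le1+\frac\kappa2\le\kappa.$$

*The minimizer.* For $v\ne v'$, Lemma A.3 gives
$$\langle q_{i,v},\,p_{i,v}-p_{i,v'}\rangle\ge a_i(1-\theta)-1-a_{i+1}(1+\theta)\ge2-6T\theta\ge1.$$
This also holds when $\sigma_i(v)=\sigma_i(v')$, since the second block then contributes zero. So at $(w_i,w_{i+1})=p_{i,z}$, the argument of $\Psi$ has positive part $e_z$. By Lemma A.1, the gradient of $\psi_i$ there is $q_{i,z}$.

Let $w^*=(u_{z_1},\dots,u_{z_T},0)$. Block $i$ of $\nabla f(w^*)$ equals
$$u_{z_i}/j+(a_i\phi_{z_i}-u_{z_i}/j)-a_i\phi_{z_i}=0.$$
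The remaining coordinates of the gradient also vanish. Hence $w^*$ is the minimizer. It has $Tj\le s$ nonzero entries and $\ell_1$ norm $D=Tj$.

Moreover, $\|\nabla f_m(w^*)\|_\infty\le(1+16T)/j\le3T\le3LD$, so $\|\nabla f_m(0)\|_\infty\le4LD$. Rescaling variables and values gives any prescribed $D$ and $\mu$.

*Decoding.* Distinct codewords are at $\ell_1$ distance at least $2(j-1)$. Suppose $\|\hat w-w^*\|_1\le Tj/12$. Then at most $T/10$ blocks have error $j-1$ or more, and every other block decodes correctly to its nearest codeword. More than $2T/3$ blocks encode $z_k$. A majority vote therefore recovers $z_k$.

*Simulation.* Bob simulates the last $M'$ clients, and Alice simulates the rest. The $R$ simultaneous rounds fit into $R+1$ alternating messages: Alice sends round 1, Bob sends rounds 1 and 2, Alice sends rounds 2 and 3, and so on. One more message announces the parity of $z_k$.

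This protocol has at most $k-2$ messages and at most $sMbd+1$ bits. Since $n\ge d/(2s)$, Lemma A.2 requires at least
$$\frac{c_0\Delta d}{2s^3}-2s\log_2d=\frac{c_0C_1}2\,sMbd-2s\log_2d$$
bits. For large $C_1$ this exceeds $2sMbd+1$, a contradiction. ∎

**Proof of the lower bound in Remark 3.** Place the same clients in order on the chain. The two groups that hold inputs are at distance $\tau\ge M/3$. Make all randomness public, and divide time into windows of $\tau$ steps.

Suppose Alice and Bob both know the states of the middle clients at the start of a window. Messages sent by one end group during the window cannot depend on messages sent by the other during that window. So each player can compute the messages its own group sends into the chain. After exchanging them, both players can update the middle clients.

Thus $(k-4)\tau$ steps are simulated by $k-4$ simultaneous rounds with at most $2sMbd$ bits in total. The contradiction above applies, so more than $(k-4)M/3$ steps are needed. ∎

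## References

1. Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
2. S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
3. M.-F. Balcan, A. Blum, S. Fine and Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.
4. Y. Bao, M. Crawshaw, S. Luo and M. Liu. Fast composite optimization and statistical recovery in federated learning. *ICML*, 2022.
5. M. Braverman, G. Kol, S. Moran and R. Saxena. Near optimal distributed learning of halfspaces for two parties. *COLT*, 2021.
6. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
7. S. Dobzinski, N. Nisan and S. Oren. Economic efficiency requires interaction. *STOC*, 2014.
8. J. Duchi, A. Agarwal and M. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. *IEEE Trans. Automatic Control*, 2012.
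9. A. Juditsky, A. Kulunchakov and H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. *Information and Inference*, 2023.
10. B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
11. D. Kane, R. Livni, S. Moran and A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
12. S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
13. R. Koetter and P. Vontobel. On the block error probability of LP decoding of LDPC codes. *Information Theory and Applications Workshop*, 2006.
14. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
15. J. Liang, Y. Peng and Z. Zhang. Gradient tracking for high dimensional federated optimization. arXiv:2312.05590, 2023.
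16. G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 2019.
17. M. Maros, G. Scutari, Y. Sun and G. Cheng. Decentralized sparse linear regression via gradient-tracking: linear convergence and statistical guarantees. arXiv:2201.08507, 2022.
18. D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
19. Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.
20. N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Computing*, 1993.
21. Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
22. S. Shalev-Shwartz. *Online Learning: Theory, Algorithms, and Applications*. PhD thesis, Hebrew University, 2007.
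23. J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
24. A. Yehudayoff. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 2020.
25. H. Yuan, M. Zaheer and S. Reddi. Federated composite optimization. *ICML*, 2021.
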